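\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\trans}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\nSG}{\mathrm{nSG}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rd}{\mathrm{rd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}

\begin{document}

\title{A Note on Smooth Stochastic Optimization in High Dimension:\\ Linear Methods Are Minimax, with or without\\ Norm-SubGaussian Noise}
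\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic first-order methods for smooth convex and nonconvex minimization, Lipschitz monotone equations and nonexpansive fixed-point problems. Fix the problem constants, the number of queries and a positive noise level. We prove that the minimax expected errors under bounded, norm-subGaussian and finite-variance noise have the same limit as the dimension grows. This limit equals the minimax error of \emph{linear} methods, which combine past stochastic gradients using random coefficients drawn before the run. No constant factor is lost. The lower bound holds for every randomized algorithm with probability arbitrarily close to one. The proof gives no estimate of the dimension required.
\end{abstract}

\section{Introduction}
A guarantee for a stochastic gradient method rests on an assumption about the tails of the noise. Three such assumptions are in common use.

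\begin{definition}\label{def:oracle}
An \emph{instance} in dimension $d$ is a vector field $V:\R^d\to\R^d$, for example a gradient, together with an error function $\err:\R^d\to[0,\infty)$. An \emph{oracle} for it is a Borel map $g(x,u)$ with a random seed $u$, such that the noise $\xi=g(x,u)-V(x)$ has mean zero at every $x$. The oracle is \emph{$\sigma$-bounded}, is $\nSG(\sigma)$, or has \emph{variance $\sigma^2$} if at every $x$, respectively,
\begin{equation*}
\norm{\xi}\le\sigma,\qquad \E e^{\norm{\xi}^2/\sigma^2}\le e,\qquad \E\norm{\xi}^2\le\sigma^2 .
\end{equation*}
\end{definition}

Each assumption implies the next. The middle one describes the norm-subGaussian vectors of Jin, Netrapalli, Ge, Kakade and Jordan \cite{jin2019short}, in one of their equivalent normalizations. They proved a Hoeffding-type inequality for such vectors in which the dimension enters only through $\log d$, and they assumed such noise in their analysis of stochastic gradient descent (SGD) \cite{jin2021nonconvex}. Hilbert space martingale methods \cite{kallenberg1991,pinelis1994} remove the logarithm. Norm-subGaussian noise therefore supports guarantees that are entirely free of the dimension.

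We ask whether a dimension-free guarantee under this assumption can reach a smaller error than is possible under a variance bound alone. To answer this we must consider every algorithm, including those that normalize, clip, precondition or restart according to what they observe. We compare all of them with algorithms that do none of these things.

\begin{definition}\label{def:linear}
Fix a number of queries $n\ge1$. An \emph{algorithm} in dimension $d$ produces points $x_1,\dots,x_{n+1}$ and outputs the last. Each point is a Borel function of the algorithm's random coins and of the earlier answers $g_s=g(x_s,u_s)$, where the seeds $u_s$ are i.i.d. A \emph{linear method} draws a real array $c=(c_{ts})_{1\le s<t\le n+1}$ from a finitely supported distribution before the run, and in every dimension uses
\begin{equation*}
x_1=0,\qquad x_t=\sum_{s<t}c_{ts}\,g_s .
\end{equation*}
For a class $\cP$ of instances, let
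\begin{equation*}
\Lambda_n(\sigma)=\inf_{\text{linear methods}}\ \sup\ \E\,\err(x_{n+1}),
\end{equation*}
where the supremum is over the instances in $\cP$ of all dimensions and all their oracles of variance $\sigma^2$.
\end{definition}

SGD with preset step sizes, momentum, averaging or a randomly chosen output iterate is a linear method. Our main result (Theorem~\ref{thm:main}) applies to every class of Lipschitz fields with the closure properties listed in Condition~\ref{cond:class}. These include the standard smooth convex, smooth nonconvex, Lipschitz monotone and nonexpansive classes. For such a class and any $\sigma>0$, it says:
\begin{quote}
In high enough dimension, every algorithm has an instance and a $\sigma$-\emph{bounded} oracle on which, with probability close to one, its error is at least $\Lambda_n(\sigma)-o(1)$.
\end{quote}
Hence the three noise assumptions give the same minimax expected error as $d\to\infty$, and linear methods come arbitrarily close to it.

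This can be used in both directions. Suppose some algorithm reaches error $\epsilon$ with probability $1\%$ in every dimension under $\nSG(\sigma)$ noise. Then linear methods reach expected error $\epsilon$, up to an arbitrarily small excess, under variance $\sigma^2$ alone. Conversely, a lower bound only has to defeat linear methods, and it may use heavy-tailed noise to do so. In high dimension it then holds for all algorithms under bounded noise.

Optimality of linear methods has usually been established one class at a time, by computing matching upper and lower bounds. Exact results of this type are known with noiseless oracles for smooth convex minimization \cite{kim2016,drori2017} and for fixed-point problems \cite{park2022}. For stochastic nonconvex minimization the bounds match up to a constant \cite{ghadimi2013,arjevani2023}. Drori and Taylor \cite{drori2020} derive fixed-step methods that inherit worst-case bounds from a greedy span-search method. Among general comparisons of noise models, the closest is that of Attia and Koren \cite{attia2024}, who reduce light-tailed noise to bounded noise at a logarithmic cost. Their reduction needs no structure in the problem, but it does not reach finite variance. To our knowledge, the identity proved here is new. Its proof never computes the minimax error.

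Several ingredients are borrowed. Rotations that confine an algorithm to the span of its answers go back to \cite{nemirovski1983}. They were extended to randomized algorithms in \cite{woodworth2016,carmon2020,arjevani2023}, for hard functions designed to ignore small perturbations of the query. Our hard function is not explicit, so we make the noise ignore these perturbations instead. We also let the oracle read the past from the query, a device related to the encodings in \cite{schliserman2024}. That high dimension makes adaptive coefficients predictable was shown for isotropic Gaussian random functions in \cite{benning2024}. A classical statistical analogue of our result is Pinsker's theorem on linear estimators \cite{pinsker1980}.

\textbf{Organization}: Section~\ref{sec:class} describes the problem classes and a way of building bounded oracles. Section~\ref{sec:results} proves the main theorem and its corollaries. Section~\ref{sec:conc} discusses their scope.

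\section{Problem Classes and Bounded Oracles}\label{sec:class}
Norms are Euclidean for vectors and spectral for matrices. We write $B_R$ for the closed ball of radius $R$ around the origin.

\begin{condition}\label{cond:class}
The class $\cP$ is nonempty, and there are constants $\Gamma>0$ and $\lambda\in\R$ such that the following hold for its instances $(V,\err)$.
\begin{enumerate}
\item Regularity: $V$ and $\sqrt{\err}$ are $\Gamma$-Lipschitz, $\norm{V(0)}\le\Gamma$ and $\err(0)\le\Gamma^2$.
\item Rotation: for every orthogonal $U$, the field $UV(U\trans x)$ with error $\err(U\trans x)$ is in $\cP$.
\item Averaging: for all $(V_1,\err_1),\dots,(V_N,\err_N)\in\cP$, the following instance on the product of their domains is in $\cP$:
\begin{equation*}
V(x^1,\dots,x^N)=\frac{1}{\sqrt N}\Big(V_i(\sqrt N x^i)\Big)_{i\le N},\qquad
\err(x^1,\dots,x^N)=\frac1N\sum_{i=1}^N\err_i(\sqrt N x^i).
\end{equation*}
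\item Padding: for any number of new coordinates $x'$, the class contains an instance whose field at $(x,x')$ is $(V(x),\lambda x')$ and whose error is at least $\err(x)$.
\item Localization: for all $R,\gamma>0$ there is $R'=R'(R,\gamma)>R$ such that every instance has a companion $(V',\err')\in\cP$ of the same dimension with
\begin{align*}
&\norm{V'(x)-V(x)}\le\gamma,\quad \err'(x)\ge\err(x)-\gamma &&\text{if }\norm{x}\le R,\\
&V'(x)=\lambda x,\quad \err'(x)\ge1/\gamma &&\text{if }\norm{x}\ge R'.
\end{align*}
\end{enumerate}
\end{condition}

Averaging is the central requirement. Localization is needed only for algorithms whose queries are unbounded.

\begin{lemma}\label{lem:examples}
Fix $L,r,\Delta>0$ and $0\le\mu<L$. Each of the following classes, taken over all dimensions, satisfies Condition~\ref{cond:class}.
\begin{enumerate}
\item[(a)] $V=\nabla f$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex (convex if $\mu=0$) with a minimizer in $B_r$. The error is $f-\min f$ throughout the class, or $\norm{\nabla f}^2$ throughout the class.
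\item[(b)] $V=\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. The error is $\norm{\nabla f}^2$.
\item[(c)] $V$ is monotone and $L$-Lipschitz with a zero in $B_r$. The error is $\norm{V}^2$.
\item[(d)] $V(x)=x-T(x)$, where $T$ is nonexpansive with a fixed point in $B_r$. The error is $\norm{V}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from the constraint involving $r$ or $\Delta$, each class asks that the Jacobian of a locally Lipschitz field lie almost everywhere in a convex set $\cJ$. In (a) and (b), $\cJ$ consists of the symmetric matrices with spectrum in $[\mu,L]$ and $[-L,L]$, respectively. In (c) it is $\{J:\norm{J}\le L,\ J+J\trans\succeq0\}$, and in (d) it is $\{J:\norm{J-I}\le1\}$. Take $\lambda=(\mu+L)/2$, $L/2$, $L/2$ and $1$ in the four cases. Then $\cJ$ contains a ball around $\lambda I$, within the symmetric matrices in (a) and (b), whose radius $\varrho>0$ does not depend on the dimension.

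Item 1 is immediate, using $\norm{\nabla f}^2\le2L(f-\inf f)$ in (a) and (b). Item 2 is clear. For item 3, the new Jacobian is block diagonal with blocks in $\cJ$, and gradient fields combine into the gradient of $N^{-1}\sum_if_i(\sqrt Nx^i)$. The errors, the initial gaps and the squared norms of the solutions are all averaged. For item 4, use the field $(V(x),\lambda x')$, which in (a) and (b) is the gradient of $f(x)+\lambda\norm{x'}^2/2$.

For item 5 we may assume $R>\max\{1,r\}$. Fix a smooth $\varphi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\eta,\kappa\in(0,1)$, let
\begin{equation*}
\chi(x)=(1-\eta)\,\varphi\big(\kappa\log(\norm{x}/R)\big).
\end{equation*}
Then $\chi=1-\eta$ on $B_R$. Outside $B_R$ we have $\norm{\nabla\chi}=O(\kappa/\norm{x})$ and $\norm{\nabla^2\chi}=O(\kappa/\norm{x}^2)$. In (c) and (d), set $V'(x)=\chi V(x)+(1-\chi)\lambda x$. In (a) and (b), normalize $f(0)=0$ and let $V'$ be the gradient of $f'=\chi f+(1-\chi)\lambda\norm{x}^2/2$. Since $V$ grows at most linearly and $f$ at most quadratically, in all cases
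\begin{equation*}
DV'=\chi\,DV+(1-\chi)\lambda I+H,\qquad \norm{H}\le C\kappa,
\end{equation*}
where $C$ depends only on the class and $H$ is symmetric in (a) and (b). As $1-\chi\ge\eta$, convexity gives $DV'\in\cJ$ once $C\k\le\eta\varrho$.

In (b), $f'(0)=0$ and $f'\ge\chi f\ge-\Delta$. In the other cases $V$ is monotone, so the strongly monotone field $(1-\eta)V(x)+\eta\lambda x$ has a zero $x'$. If $V(x^\star)=0$ with $x^\star\in B_r$, then
\begin{equation*}
0\le(1-\eta)\la V(x'),x'-x^\star\ra=-\eta\lambda\la x',x'-x^\star\ra .
\end{equation*}
Thus $\norm{x'}\le r$, and $x'$ is a zero of $V'$. So the new instance belongs to the class.

On $B_R$ the field and the error change by $O(\eta)$, with a constant depending only on $R$ and the class. For the error $f-\min f$ this uses that both minima are attained in $B_R$. For $\norm{x}>Re^{1/\kappa}$ we have $V'(x)=\lambda x$, and the error is at least $\min\{\lambda^2,\lambda/2\}\norm{x}^2$. It remains to take $\eta$ small, then $\kappa$ small, and then $R'$ large.
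\end{proof}

The oracles we construct will at first be only nearly bounded and nearly unbiased. The next lemma corrects both defects by changing the answer on a rare event. It is a variant of the truncation lemma of \cite{attia2024}.

\begin{lemma}[Repair]\label{lem:repair}
Let $V(x)$ and $\tilde g(x,u)$ be Borel maps, and let $s>0$. There is an $s$-bounded oracle $g$ for $V$, whose seed consists of $u$ and an independent uniform variable, such that the following hold at every $x$.
\begin{enumerate}
\item With $\xi=\tilde g-V(x)$ and $b=\E[\xi\mathbf 1\{\norm{\xi}\le s\}]$, we have $\Pr(g\ne\tilde g)\le\Pr(\norm{\xi}>s)+\norm{b}/s$.
\item If $Y=Y(u)$ satisfies $\norm{Y-V(x)}\le s$, then $\Pr(g\ne Y)\le4\Pr(\tilde g\ne Y)+\norm{\E Y-V(x)}/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $\pi=\norm{b}/(s+\norm{b})$, return $V(x)-sb/\norm{b}$. Otherwise return $V(x)+\xi\mathbf 1\{\norm{\xi}\le s\}$. The noise has norm at most $s$, and it has mean zero because $(1-\pi)\norm{b}=\pi s$. Item 1 follows.

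For item 2, let $p=\Pr(\tilde g\ne Y)$. Then $\Pr(\norm{\xi}>s)\le p$ and $\norm{b}\le\norm{\E Y-V(x)}+2sp$. Apply item 1 and add $p$.
\end{proof}

\section{Minimax Optimality of Linear Methods}\label{sec:results}
Fix $n\ge1$ and $\sigma>0$. We first construct one bounded oracle that defeats finitely many coefficient arrays at once (Lemma~\ref{lem:finite}). We then force an algorithm with bounded queries to follow one of those arrays (Lemma~\ref{lem:ball}). Finally we remove the bound on the queries (Theorem~\ref{thm:main}).

For a finite set $\cC$ of arrays, define $\Lambda(\cC)$ in the same way as $\Lambda_n(\sigma)$, but with the infimum restricted to distributions on $\cC$. Thus $\Lambda(\cC)\ge\Lambda_n(\sigma)$. Given an oracle and seeds $u_1,\dots,u_n$, write $x^c_t$ for the points generated by the array $c$.

\begin{lemma}[A common hard instance]\label{lem:finite}
Let $\cP$ satisfy items 1 and 3 of Condition~\ref{cond:class}. Let $0<\sigma_1\le\sigma$, $\ 0\le\theta<(\sigma_1/\sigma)^2\Lambda(\cC)$ and $\beta>0$. There is an instance in $\cP$ with a $\sigma_1$-bounded oracle such that, with probability at least $1-\beta$ over the seeds,
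\begin{equation*}
\err(x^c_{n+1})>\theta\qquad\text{for all }c\in\cC .
\end{equation*}
\end{lemma}

\begin{proof}
Choose a rational $q$ with $0<q<(\sigma_1/\sigma)^2$ and $\theta<q\Lambda(\cC)$. By a \emph{pair} we mean an instance in $\cP$ with an oracle of variance $\sigma^2$. Each pair has a vector $v\in\R^{\cC}$ with $v_c=\E\,\err(x^c_{n+1})$. These numbers are finite by regularity.

The convex hull of these vectors meets the open set $\{v:v_c>\theta/q\text{ for all }c\}$. Otherwise the two sets would be separated by a nonzero functional with nonnegative entries. After normalization, this would be a distribution on $\cC$ with worst-case error at most $\theta/q<\Lambda(\cC)$, which is impossible.

Taking rational weights, we obtain a finite list of pairs over which the average of $v_c$ exceeds $\theta/q$ for every $c$. Repeat this list and append pairs with noiseless oracles, so that the latter make up a fraction $1-q$ of the total. Over the new list, the average of $v_c$ exceeds $\theta$ for every $c$, and the average variance bound is $q\sigma^2<\sigma_1^2$.

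Take $M$ copies of the new list, giving $N$ pairs in all, and average them as in item 3. Give the resulting instance the oracle
\begin{equation*}
\tilde g(x,u)=\frac1{\sqrt N}\Big(g_i(\sqrt Nx^i,u^i)\Big)_{i\le N},
\end{equation*}
where $g_i$ is the oracle of the $i$th pair and the seeds $u^i$ are independent. Fix $c$. By linearity, block $i$ of $x^c_t$ is $N^{-1/2}$ times the point that $c$ generates on the $i$th pair alone. Hence the final error and the squared norm of the noise $\xi_t$ at step $t$ are both averages of $M$ i.i.d.\ integrable variables. The law of large numbers gives, as $M\to\infty$,
\begin{equation*}
\Pr\big(\err(x^c_{n+1})>\theta\big)\to1,\qquad p_t:=\Pr(\norm{\xi_t}>\sigma_1)\to0\quad(t\le n).
\end{equation*}

Repair $\tilde g$ at level $s=\sigma_1$. Since $\tilde g$ is unbiased, Cauchy--Schwarz gives $\norm{b}\le\sigma\Pr(\norm{\xi}>\sigma_1)^{1/2}$ at every query. By Lemma~\ref{lem:repair} and Jensen's inequality, the repair changes the run of $c$ with probability at most $\sum_t(p_t+\sigma\sqrt{p_t}/\sigma_1)$, which tends to zero. Take $M$ large and apply a union bound over $\cC$.
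\end{proof}

All the arrays fail on the same event. It therefore does not help to choose the array adaptively, even with knowledge of the seeds. The next lemma reduces a general algorithm to such a choice. Each answer will carry a small tag in an extra coordinate. From the tags present in a query, the oracle reads off the coefficients that the algorithm used. It rounds them to a grid and answers as though the rounded coefficients had been used.

\begin{lemma}[Bounded queries]\label{lem:ball}
Let $\cP$ satisfy items 1--4 of Condition~\ref{cond:class}, and let $0\le\theta<\Lambda_n(\sigma)$. There is $\sigma_2\in(0,\sigma)$ such that, for all $R,\delta>0$, the following holds in every sufficiently large dimension $d$. For each algorithm whose points $x_1,\dots,x_{n+1}$ always lie in $B_R$, some instance in $\cP$ and some $\sigma_2$-bounded oracle give $\Pr(\err(x_{n+1})>\theta)\ge1-\delta$.
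\end{lemma}

\begin{proof}
We may assume $\lambda=0$. Indeed, subtract $\lambda x$ from every field and every oracle. This preserves the noise, and it preserves items 1--4 with a larger $\Gamma$. An algorithm can compute either kind of answer from the other. By induction on $t$, a linear method in the answers $g_s$ is also a linear method in the answers $g_s-\lambda x_s$, and conversely. So $\Lambda_n(\sigma)$ is unchanged.

\medskip\noindent\emph{Parameters.}
Choose $\theta'>\theta$ and $\sigma_1\in(0,\sigma)$ with $\theta'<(\sigma_1/\sigma)^2\Lambda_n(\sigma)$. Set $\tau=(\sigma-\sigma_1)/3$ and $\sigma_2=\sigma_1+2\tau$. These numbers do not depend on $R$ or $\delta$. Let $\beta=\delta/12$, and choose $\gamma\in(0,1]$ with
\begin{equation}\label{eq:gamma}
\Gamma\gamma\le\min\big\{\tau,\ \sqrt{\theta'}-\sqrt\theta,\ \beta\sigma_2/n\big\}.
\end{equation}
Put $G=\Gamma(R+2)+\sigma$ and $h=\gamma/(2nG)$. Let $\cC$ be the finite set of arrays whose entries are multiples of $h$ of absolute value at most $R/\tau+h$. Apply Lemma~\ref{lem:finite} with $\sigma_1,\theta',\beta$. It gives an instance $(V,\err)$ on some $\R^m$ and a $\sigma_1$-bounded oracle $g$.

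\medskip\noindent\emph{Step 1: a finite table of seeds.}
Consider a table of seeds $u^{(1)},\dots,u^{(K)}$. Let $\cY$ be the set of all points that some array in $\cC$ queries in some run whose seeds come from the table. Call $(k_1,\dots,k_n)\in[K]^n$ \emph{good} if its entries are distinct and every $c\in\cC$ has error greater than $\theta'$ when run with the seeds $u^{(k_1)},\dots,u^{(k_n)}$. We claim that for all large $K$ there is a table such that at least a fraction $1-4\beta$ of the sequences are good and
\begin{equation}\label{eq:table}
\Big\|\frac1K\sum_{k=1}^Kg(y,u^{(k)})-V(y)\Big\|\le\Gamma\gamma\qquad\text{for all }y\in\cY .
\end{equation}

Draw the table i.i.d. The expected fraction of sequences that are not good is at most $n^2/K+\beta\le2\beta$. By Markov's inequality, the first property holds with probability at least $1/2$. Each $y\in\cY$ is specified by some $(c,t,k_1,\dots,k_{t-1})$, and there are at most $n|\cC|K^n$ specifications. Fix one, and condition on the seeds that it uses. This determines $y$. At least $K-n$ of the vectors $g(y,u^{(k)})-V(y)$ remain independent with mean zero, and all $K$ have norm at most $\sigma$. Hoeffding's inequality in each of the $m$ coordinates shows that \eqref{eq:table} fails at $y$ with probability $e^{-\Omega(K)}$. A union bound proves the claim.

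Fix such a table, with $K$ also satisfying $\tau/\sqrt K\le\Gamma\gamma$.

\medskip\noindent\emph{Step 2: the oracle.}
Let $\cL=\cY\times[K]$ be the set of \emph{labels}, and let $m'=m+|\cL|$. For $d>m'+n$, write $\R^d=\R^m\times\R^{\cL}\times\R^{d-m'}$, and let $\Pi$ be the projection onto the first two factors. Pad $(V,\err)$ to an instance $(\bar V,\bar\err)$ on $\R^d$, so that $\bar V(z,a,a')=(V(z),0,0)$. For a label $\ell=(y,k)$, put
\begin{equation*}
g_\ell=g(y,u^{(k)}),\qquad w_\ell=(g_\ell,\ \tau\mathbf e_\ell,\ 0),
\end{equation*}
where $\mathbf e_\ell$ is the corresponding basis vector of $\R^{\cL}$.

For $\omega\in[0,1)$, define the rounding $\rd_\omega(\alpha)=h\lfloor\alpha/h+\omega\rfloor$. It satisfies $|\rd_\omega(\alpha)-\alpha|\le h$ and $\rd_\omega(0)=0$. For uniform $\omega$,
\begin{equation}\label{eq:round}
\Pr\big(\rd_\omega(\alpha)\ne\rd_\omega(\alpha')\big)\le|\alpha-\alpha'|/h .
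\end{equation}
Let the seed $(k,\omega)$ be uniform on $[K]\times[0,1)$. At the query $(z,a,a')$, compute
\begin{equation*}
y=\sum_{\ell\in\cL}\rd_\omega(a_\ell/\tau)\,g_\ell .
\end{equation*}
Set $\tilde g=w_{(y,k)}$ if $y\in\cY$, and $\tilde g=0$ otherwise. Let $\bar g$ be the repair of $\tilde g$ at level $\sigma_2$. It is a $\sigma_2$-bounded oracle for $\bar V$ on all of $\R^d$.

Let $U$ be a Haar-distributed orthogonal matrix. We run the algorithm on the instance rotated by $U$, with the oracle $U\bar g(U\trans x,\cdot)$. Call this the \emph{real run}, and write $(k_t,\omega_t)$ for the seed of $\tilde g$ at step $t$.

\medskip\noindent\emph{Step 3: an ideal run.}
We define a second run with the same $U$, the same coins and the same $(k_t,\omega_t)$. It is abandoned after any step at which an index $k_t$ repeats. Suppose its answers so far are $Uw_{\ell_1},\dots,Uw_{\ell_{t-1}}$, where $\ell_s=(y_s,k_s)$. The labels are distinct, so the tags make these vectors linearly independent. Decompose the algorithm's next point as
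\begin{equation}\label{eq:decomp}
x_t=\sum_{s<t}\alpha_{ts}\,Uw_{\ell_s}+r_t,\qquad r_t\perp Uw_{\ell_1},\dots,Uw_{\ell_{t-1}} .
\end{equation}
Both parts have norm at most $R$. The tag coordinates of the first part show that $|\alpha_{ts}|\le R/\tau$. Define
\begin{equation*}
y_t(\omega)=\sum_{s<t}\rd_\omega(\alpha_{ts})\,g_{\ell_s},\qquad y_t=y_t(\omega_t),
\end{equation*}
with $\omega_{n+1}=0$. For $t\le n$, the ideal answer is $Uw_{(y_t,k_t)}$.

By induction, $y_1,\dots,y_{t-1},y_t(\omega)$ are the first $t$ points of an array in $\cC$ run with the seeds $u^{(k_1)},u^{(k_2)},\dots$. In particular $y_t(\omega)\in\cY$ for all $\omega$ and all $t\le n$, so the ideal answer is well defined. Also,
\begin{equation}\label{eq:idealfails}
\err(y_{n+1})>\theta'\qquad\text{whenever $(k_1,\dots,k_n)$ is good.}
\end{equation}

Next we bound $\Pi U\trans r_t$. Condition on the coins and on all $(k_s,\omega_s)$, with $k_1,\dots,k_{t-1}$ distinct. Fix a possible value of $(\ell_1,\dots,\ell_{t-1})$. The event that the ideal run uses these labels depends on $U$ only through $Uw_{\ell_1},\dots,Uw_{\ell_{t-1}}$, and on this event the same is true of $r_t$. Let $Q$ be an orthogonal matrix fixing $w_{\ell_1},\dots,w_{\ell_{t-1}}$. Replacing $U$ by $UQ$ preserves Haar measure, the event and $r_t$. Hence, on this event, $U\trans r_t$ has a rotation-invariant law on the orthogonal complement of $w_{\ell_1},\dots,w_{\ell_{t-1}}$. It follows that
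\begin{equation*}
\E\norm{\Pi U\trans r_t}^2\le\frac{R^2m'}{d-n}.
\end{equation*}
Let $\nu=\min\{\gamma/2,\ \beta\tau h/(n\sqrt{|\cL|})\}$, and say that step $t$ \emph{leaks} if $\norm{\Pi U\trans r_t}>\nu$. For $d\ge n+(n+1)R^2m'/(\beta\nu^2)$, the probability that some step of the ideal run leaks is at most $\beta$.

\medskip\noindent\emph{Step 4: the two runs agree.}
Let $z_t$ be the $\R^m$-component of $U\trans x_t$ in the ideal run. If none of the steps $1,\dots,t$ leaks, then
\begin{equation}\label{eq:close}
\norm{y_t(\omega)-z_t}\le\gamma\qquad\text{for all }\omega .
\end{equation}
This follows by induction. For $s<t$, \eqref{eq:close} gives $\norm{y_s}\le R+1$, and so $\norm{g_{\ell_s}}\le G$. By \eqref{eq:decomp}, the left side of \eqref{eq:close} is then at most $nhG+\nu\le\gamma$.

Fix $t\le n$, and condition on $U$, the coins and all seeds before step $t$. Suppose that the two runs have agreed so far, that $k_1,\dots,k_{t-1}$ are distinct, and that none of the steps $1,\dots,t$ leaks. Let $Y(k,\omega)=w_{(y_t(\omega),k)}$, so that the ideal answer is $UY(k_t,\omega_t)$. By \eqref{eq:gamma}, \eqref{eq:table} and \eqref{eq:close},
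\begin{equation*}
\norm{Y-\bar V(U\trans x_t)}\le\sigma_1+\Gamma\gamma+\tau\le\sigma_2,\qquad
\norm{\E Y-\bar V(U\trans x_t)}\le2\Gamma\gamma+\frac{\tau}{\sqrt K}\le3\Gamma\gamma .
\end{equation*}
For the second bound we averaged over $k$ with $\omega$ fixed.

The $\R^{\cL}$-component of $U\trans x_t$ differs from $\tau\sum_{s<t}\alpha_{ts}\mathbf e_{\ell_s}$ by a vector of $\ell_1$-norm at most $\nu\sqrt{|\cL|}$. Summing \eqref{eq:round} over the labels shows that, at the query $U\trans x_t$,
\begin{equation*}
\Pr(\tilde g\ne Y)\le\frac{\nu\sqrt{|\cL|}}{\tau h}\le\frac\beta n .
\end{equation*}
By item 2 of Lemma~\ref{lem:repair}, the real and ideal answers at step $t$ differ with conditional probability at most $4\beta/n+3\Gamma\gamma/\sigma_2\le7\beta/n$.

Therefore, outside an event of probability at most $4\beta+\beta+7\beta=\delta$, the sequence $(k_1,\dots,k_n)$ is good, no step leaks, and the two runs agree. In that case padding, regularity, \eqref{eq:close}, \eqref{eq:idealfails} and \eqref{eq:gamma} give
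\begin{equation*}
\sqrt{\bar\err(U\trans x_{n+1})}\ \ge\ \sqrt{\err(z_{n+1})}\ \ge\ \sqrt{\err(y_{n+1})}-\Gamma\gamma\ >\ \sqrt\theta .
\end{equation*}
This has probability at least $1-\delta$ on average over $U$, and hence for some fixed $U$.
\end{proof}

To handle unbounded queries, we localize the hard instance at one of many scales. Outside a transition shell, a query reveals only one bit about the scale, so the algorithm is unlikely to find that shell.

\begin{theorem}\label{thm:main}
Let $\cP$ satisfy Condition~\ref{cond:class}, and let $n\ge1$, $\sigma>0$, $0\le\theta<\Lambda_n(\sigma)$ and $\delta>0$. There is $d_0$ such that, for every $d\ge d_0$ and every algorithm making $n$ queries in dimension $d$, some instance in $\cP$ and some $\sigma$-bounded oracle give
\begin{equation*}
\Pr\big(\err(x_{n+1})>\theta\big)\ge1-\delta .
\end{equation*}
\end{theorem}

\begin{proof}
Choose $\theta_1\in(\theta,\Lambda_n(\sigma))$, and let $\sigma_2<\sigma$ be given by Lemma~\ref{lem:ball} for $\theta_1$. Choose $\gamma>0$ with
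\begin{equation*}
\gamma\le\min\{\sigma-\sigma_2,\ \theta_1-\theta,\ \delta\sigma/(3n)\},\qquad 1/\gamma>\theta .
\end{equation*}
Let $J\ge3\cdot2^{n+1}/\delta$ be an integer. Define $R_1=1$ and $R_{j+1}=R'(R_j,\gamma)$ by item 5 of Condition~\ref{cond:class}. The shells $S_j=\{x:R_j<\norm{x}<R_{j+1}\}$ are disjoint.

Given an algorithm $\cA$, define $\cA'$ as follows. It draws $j$ uniformly from $[J]$ and simulates $\cA$. It passes queries in $B_{R_j}$ to the oracle. For a query $x\notin B_{R_j}$, it spends a query at the origin and gives $\cA$ the answer $\lambda x$. It returns the output of $\cA$ if this lies in $B_{R_j}$, and the origin otherwise. All points of $\cA'$ lie in $B_{R_J}$. By Lemma~\ref{lem:ball}, for $d\ge d_0$ there are an instance $(V,\err)$ and a $\sigma_2$-bounded oracle $g$ on which $\cA'$ has error greater than $\theta_1$ with probability at least $1-\delta/3$.

Let $(V_j,\err_j)$ be the companion of $(V,\err)$ for $(R_j,\gamma)$. Consider the map that equals $g$ on $B_{R_j}$ and equals $V_j$ elsewhere. It is within $\sigma_2+\gamma\le\sigma$ of $V_j$, and its bias is at most $\gamma$. Repair it at level $\sigma$ to get a $\sigma$-bounded oracle for $V_j$. The repair changes each answer with probability at most $\gamma/\sigma$. The run of $\cA$ with this oracle coincides with the simulated run unless the repair changes an answer, which has probability at most $\delta/3$, or some point of the simulated run lies in $S_j$.

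To bound the latter probability, fix the coins of $\cA$ and the seeds. The point $x_t$ of the simulated run depends on $j$ only through the $t-1$ bits recording which earlier queries lay in $B_{R_j}$. As $j$ varies, fewer than $2^{n+1}$ distinct points occur among $x_1,\dots,x_{n+1}$. Each lies in at most one shell. So the simulated run meets $S_j$ with probability at most $2^{n+1}/J\le\delta/3$.

Outside these three events there are two cases. If the output of $\cA$ lies in $B_{R_j}$, then $\err_j(x_{n+1})\ge\err(x_{n+1})-\gamma>\theta$. Otherwise its norm is at least $R_{j+1}$, and $\err_j(x_{n+1})\ge1/\gamma>\theta$. Thus $\err_j(x_{n+1})>\theta$ with probability at least $1-\delta$ on average over $j$, and hence for some fixed $j$.
\end{proof}

Let $\cR^{\mathrm{bdd}}_d$, $\cR^{\nSG}_d$ and $\cR^{\mathrm{var}}_d$ denote the minimax values of $\E\,\err(x_{n+1})$ in dimension $d$. Here the infimum is over all algorithms, and the supremum is over instances in $\cP$ with oracles that are $\sigma$-bounded, $\nSG(\sigma)$ and of variance $\sigma^2$, respectively.

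\begin{corollary}[Equality of minimax errors]\label{cor:minimax}
If $\cP$ satisfies Condition~\ref{cond:class} and $\sigma>0$, then
\begin{equation*}
\lim_{d\to\infty}\cR^{\mathrm{bdd}}_d=\lim_{d\to\infty}\cR^{\nSG}_d=\lim_{d\to\infty}\cR^{\mathrm{var}}_d=\Lambda_n(\sigma).
\end{equation*}
\end{corollary}

\begin{proof}
The definitions give $\cR^{\mathrm{bdd}}_d\le\cR^{\nSG}_d\le\cR^{\mathrm{var}}_d\le\Lambda_n(\sigma)$. For all $0\le\theta<\Lambda_n(\sigma)$ and $\delta>0$, Theorem~\ref{thm:main} gives $\cR^{\mathrm{bdd}}_d\ge(1-\delta)\theta$ once $d$ is large.
\end{proof}

\begin{corollary}[From subGaussian norm to finite variance]\label{cor:transfer}
Let $\cP$ satisfy Condition~\ref{cond:class}, and let $\sigma,\epsilon,p>0$. Suppose that in every dimension some algorithm with $n$ queries satisfies $\Pr(\err(x_{n+1})\le\epsilon)\ge p$ for all instances and all $\nSG(\sigma)$ oracles, or just for all $\sigma$-bounded oracles.
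\begin{enumerate}
\item For every $\epsilon'>\epsilon$, a single linear method with $n$ queries satisfies $\E\,\err(x_{n+1})\le\epsilon'$ for all instances of all dimensions and all oracles of variance $\sigma^2$.
\item If the given algorithm is one fixed array $c$, then $c$ itself has this property, with $\epsilon'=\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\Lambda_n(\sigma)>\epsilon$, then Theorem~\ref{thm:main} with $\theta=\epsilon$ and $\delta<p$ contradicts the hypothesis. This proves item 1. Item 2 follows in the same way from Lemma~\ref{lem:finite} with $\cC=\{c\}$ and $\sigma_1=\sigma$.
\end{proof}

As an example in the other direction, take class (b) of Lemma~\ref{lem:examples}. Arjevani et al.\ \cite{arjevani2023} proved that there are absolute constants $c_1,c_2>0$ with the following property. If $\epsilon\le c_1\sqrt{L\Delta}$ and $n+1<c_2L\Delta\sigma^2\epsilon^{-4}$, then no randomized algorithm guarantees $\E\norm{\nabla f(x_{n+1})}\le\epsilon$ in all dimensions under variance $\sigma^2$. Their oracle relies on rare, very large noise. In this range of parameters $\Lambda_n(\sigma)\ge\epsilon^2$. By Theorem~\ref{thm:main}, in high dimension every algorithm can therefore be made to end with $\norm{\nabla f(x_{n+1})}>\epsilon/2$ with probability $1-\delta$, by noise of norm at most $\sigma$. We give this as an illustration and claim no priority for this particular rate.

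Finally, the randomness of the coefficients in Definition~\ref{def:linear} cannot be dropped. On class (b), SGD with a randomly chosen output iterate shows that $\Lambda_n(\sigma)\to0$ as $n\to\infty$ \cite{ghadimi2013}. A fixed array makes no such progress; see \cite{drori2020sgd} for a related obstruction.

\begin{lemma}\label{lem:random}
For every $n$ and every fixed array $c$, class (b) contains a one-dimensional instance on which $\err(x^c_{n+1})=L\Delta/2$ with the noiseless oracle.
\end{lemma}

\begin{proof}
Let $a=\sqrt{2L/\Delta}$ and $f_s(x)=\frac\Delta2\cos(ax-s)$ for $s\in[0,2\pi]$. Each $f_s$ belongs to the class. The output $x(s)$ of $c$ on $f_s$ is continuous in $s$, and $x(0)=x(2\pi)$. So $ax(s)-s$ covers an interval of length $2\pi$. For some $s$ its sine equals $1$, and then $f_s'(x(s))^2=a^2\Delta^2/4=L\Delta/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For classes satisfying Condition~\ref{cond:class} and any positive noise level, the dimension-free minimax expected error is the same under bounded, norm-subGaussian and finite-variance noise. Linear methods with random coefficients approach it. Any advantage of light tails or of nonlinear algorithms must therefore lie elsewhere, for instance in small failure probabilities, in low dimension, or in adaptation to unknown constants. Our theorem does not cover classes that are not closed under averaging, such as functions with a prescribed Lipschitz constant for the Hessian. It also does not cover oracles that return function values or allow a seed to be reused.

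Two questions remain. Our proof does not bound $d_0$, and a polynomial bound would extend Corollary~\ref{cor:transfer}, up to logarithms, to guarantees containing $\log d$ factors. The proof also needs $\sigma>0$ to hide the tags and the rounding. We do not know whether linear methods are minimax for all the classes in Lemma~\ref{lem:examples} when the oracle is exact.

\end{document}
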